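# Error Exponents with Causal and Non-Causal Side Information Known to the Receiver: A Sharp Comparison at High Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Side information that is known to the receiver gives the same capacity whether the transmitter learns it causally or non-causally. We ask how much *reliability* is gained by knowing the future states. The channel is memoryless, with finite alphabets, i.i.d. states and no input constraint. Call a rate high if the causal random coding and sphere packing exponents agree there. For every state distribution, we find the exact supremum of the non-causal error exponent over all channels and high rates with causal exponent at most $E$. It depends only on $E$ and the smallest state probability $\pi$. It equals $(2+o(1))E$ as $E\to0$, and it is finite exactly when $E<\ln\frac1{1-\pi}$. One genie bit per block suffices to approach it. We also give random coding and sphere packing bounds for a causal transmitter aided by a $k$-valued genie. They equal the non-causal bounds once $k$ reaches the number of states, and in general no sooner. For the random access channel whose switch state is known to the receiver, non-causal side information at most doubles the exponent at every rate, and the factor 2 is best possible.

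## 1 Introduction

Shannon [1] found the capacity of a channel whose transmitter learns the state causally. Gel'fand and Pinsker [2] found it for a transmitter that knows the state sequence in advance. Jafar [3] wrote the two capacities in one form and showed that they differ by at most $H(S_T|S_R)$, where $S_T$ and $S_R$ are the side information at the transmitter and the receiver. In particular, they agree when the receiver knows $S_T$. Lapidoth, Ni and Wang [4] recently extended this equality to all single-hop networks in which every terminal observes the state. Their proof imitates a non-causal code on one typical state sequence. It discards the atypical sequences, which matter for the error exponent.

Error exponents have been studied for each kind of side information. Bounds for states known non-causally at both ends are surveyed in [5]. Receivers that lack the state are treated by Moulin and Wang [6], Tyagi and Narayan [7], and Tamir and Merhav [8], and helpers of positive rate by Merhav [9]. For a causal transmitter and an informed receiver, past states are a form of feedback. The sphere packing bound with feedback, due to Augustin and Nakiboğlu [10], therefore applies. We know of no published bound on the non-causal exponent in terms of the causal one.

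We assume throughout that the receiver knows the state, so the capacities coincide, and we address four questions.

1. *Common form:* How are the two exponents related? Their bounds are the max-min and the min-max of one function (Theorem 1).
2. *Value of a genie bit:* How much must be known about the future? One $|\mathcal S|$-ary symbol per block attains the non-causal random coding exponent, and a smaller alphabet need not suffice (Theorem 2).
3. *Non-causal versus causal:* How large can the advantage be? Theorem 3, the main result, answers this exactly at high rates for every state distribution.
4. *Random access:* What if the state is an on-off switch? The sharp bound is then a factor of 2, at all rates (Theorem 4).

## 2 Background and Channel Model

All alphabets are finite and logarithms are natural. The states $S_i$ are i.i.d. with distribution $p$ on $\mathcal S$. We put
$$m=|\mathcal S|\ge2,\qquad \pi=\min_s p_s>0 .$$
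In state $s$ the channel is $W_s(y|x)$, and it is memoryless given the states. There is no input constraint. The receiver observes $(Y^n,S^n)$. The case $S_T=f(S_R)$ of [3] reduces to this model by taking $S=S_T$ and appending $S_R$ to the output.

A code of rate $R>0$ has $\lceil e^{nR}\rceil$ equally likely messages $\omega$. We consider three kinds of encoder.

- A *causal* encoder sends $x_i(\omega,S^i)$.
- A *non-causal* encoder sends $x_i(\omega,S^n)$.
- A *genie-aided* encoder sends $x_i(\omega,g(S^n),S^i)$, where $g:\mathcal S^n\to\{1,\dots,k\}$ is part of the code. The genie does not know the message, and $k$ does not grow with $n$.

The reliability function is $\limsup_n-\frac1n\ln P_e$, where $P_e$ is the least average error probability. In the three cases we denote it by $E^{\rm c}(R)$, $E^{\rm nc}(R)$ and $E_k(R)$. Thus $E_1=E^{\rm c}$, and we write $E_\infty$ for $E^{\rm nc}$.

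Gallager's function for state $s$ is
$$E_{0,s}(\rho)=\max_P\;-\ln\sum_y\Big(\sum_xP(x)W_s(y|x)^{\frac1{1+\rho}}\Big)^{1+\rho},\qquad\rho\ge0.\tag{1}$$
We use three known facts.

**(F1)** [11, Ch. 5] Fix $s^n$ and $\rho\in[0,1]$. Draw all codeword letters independently, those in slot $i$ from a maximizer in (1) for $s_i$. The expected maximum likelihood error probability is at most $\exp\big(n\rho R-\sum_iE_{0,s_i}(\rho)\big)$.

**(F2)** [10, Lemma 3] On $(0,\infty)$, the function $E_{0,s}(\rho)/\rho$ is continuous and nonincreasing. It lies between $0$ and the capacity of $W_s$.

**(F3)** [10, Lemma 2 and (15)] For every $\rho>0$ and input distribution $P$, some channel $V$ satisfies
$$D(V\|W_s|P)+\rho I(P,V)\le E_{0,s}(\rho).$$

Below, $\lambda$ ranges over distributions on $\mathcal S$, and $d(\cdot\|\cdot)$ is binary relative entropy. Vector inequalities are coordinatewise. For $f\in\mathbb R^m$, the Gibbs variational formula gives
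$$\phi(f):=-\ln\sum_sp_se^{-f_s}=\min_\lambda\,[D(\lambda\|p)+\lambda\cdot f].\tag{2}$$
The function $\phi$ is continuous, concave and nondecreasing.

## 3 Relating Reliability with Causal and Non-Causal Side Information

Define
$$f_s(\rho)=E_{0,s}(\rho)-\rho R,\qquad F_R(\lambda,\rho)=D(\lambda\|p)+\lambda\cdot f(\rho).$$
For an interval $J$, let
$$A_k(R,J)=\sup_{\rho_1,\dots,\rho_k\in J}\ \min_\lambda\ \max_{a\le k}F_R(\lambda,\rho_a),\qquad A_\infty(R,J)=\min_\lambda\ \sup_{\rho\in J}F_R(\lambda,\rho).$$
These are nonincreasing in $R$. The random coding and sphere packing exponents are
$$\underline E_k(R)=A_k(R,[0,1]),\qquad \overline E_k(R)=\lim_{R'\uparrow R}A_k(R',[0,\infty)).$$

**Theorem 1** *(Common form).* For $k=1,2,\dots,\infty$,
$$\underline E_k(R)\le E_k(R)\le\overline E_k(R).$$
For finite $k$, the upper bound holds even if the encoder also sees $o(n)$ states ahead.

The case $k=\infty$ is the classical argument conditioned on the state type; compare [5]. The case $k=1$ without lookahead is essentially contained in [10, 11]. The additions are the intermediate values of $k$ and the lookahead.

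*Proof:* [Achievability] Fix $\rho_1,\dots,\rho_k\in[0,1]$. For each $a$, draw independent letters $x^a_{i,s}(\omega)$ from a maximizer in (1) for $s$ and $\rho_a$. The genie computes the type $\lambda$ of $S^n$ and announces an $a$ that maximizes $F_R(\lambda,\rho_a)$. The receiver can compute $a$ as well. The encoder sends $x^a_{i,S_i}(\omega)$.

Type $\lambda$ has probability at most $e^{-nD(\lambda\|p)}$. By (F1), it contributes at most $\exp(-n\max_aF_R(\lambda,\rho_a))$ to the expected error probability. There are polynomially many types, so the lower bound follows. For $k=\infty$, use one codebook and one value of $\rho$ for each type.

[Converse] See the Appendix. ∎

Thus the causal transmitter chooses $\rho$ before the state type is drawn, and the non-causal transmitter chooses it afterwards. By (2),
$$A_1(R,J)=\sup_{\rho\in J}\phi(f(\rho)).$$
Hence $\underline E_1$ and $\overline E_1$ are the usual exponents of Shannon's strategy channel, whose input is a map $\mathcal S\to\mathcal X$ and whose output is $(S,Y)$. We call $R$ a **high rate** if $\underline E_1(R)=\overline E_1(R)$. Every rate above the critical rate of that channel is high.

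If every $E_{0,s}$ is concave, as for symmetric channels, the minimax theorem gives $A_1=A_\infty$. Future states are then useless at high rates. However, the maximization in (1) can destroy concavity.

Our examples use one such channel, which we call $\mathsf B(N,M,\beta)$. It has $N$ letters that are always received correctly. It has $M$ further letters, each erased with probability $e^{-\beta}$ and otherwise received correctly. Its Gallager function satisfies
$$\psi(\rho)\le E_0(\rho)\le\psi(\rho)+\rho\ln2,\tag{3}$$
where
$$\psi(\rho)=\max\Big\{\rho\ln N,\ -\ln\big(e^{-\beta}+(1-e^{-\beta})M^{-\rho}\big)\Big\}.$$
The lower bound uses a uniform input on one of the two groups. For the upper bound, suppose $P$ gives weight $\theta$ to the first group. The sum in (1) is then at least
$$\theta^{1+\rho}N^{-\rho}+(1-\theta)^{1+\rho}\big(e^{-\beta}+(1-e^{-\beta})M^{-\rho}\big)\ge2^{-\rho}e^{-\psi(\rho)}.$$
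The second term of $\psi$ lies between $\min\{\beta,\rho\ln M\}-\ln2$ and $\min\{\beta,\rho\ln M\}$. When different states have different numbers of input letters, we duplicate letters, which does not change (1).

## 4 Genie Bits and the Value of Future States

At high rates, Theorem 1 shows that a preview of $o(n)$ states does not improve the exponent. A single symbol that depends on the whole block behaves very differently.

**Theorem 2.** For every channel, $\underline E_m=\underline E_\infty$ and $\overline E_m=\overline E_\infty$. Hence $E_m=E^{\rm nc}$ wherever the two non-causal bounds agree. On the other hand, for every $p$ there are channels and rates with $E_{m-1}(R)\le\ln(2/\pi)$ and $E_m(R)$ arbitrarily large.

*Proof:* Clearly $A_m\le A_\infty$. Suppose $t=A_m(R,J)$ is finite. The sets $\{\lambda:F_R(\lambda,\rho)\le t\}$, for $\rho\in J$, are compact convex subsets of an $(m-1)$-dimensional simplex. Any $m$ of them intersect. By Helly's theorem they all intersect, so $A_\infty(R,J)\le t$.

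For the example, number the states $1,\dots,m$ and take an integer $u\ge2$. Let $W_j=\mathsf B(N,M_j,\beta_j)$, where
$$N=2^{u^{2m+1}},\quad M_j=N2^{u^{2j+1}},\quad r_j=u^{-2j},\quad\beta_j=r_j\ln N+u\ln2,$$
and let $R=\ln(4N)$. For $R'\ge\ln(2N)$, (3) gives
$$E_{0,j}(\rho)-\rho R'\le\max\Big\{0,\ \min\big\{\rho u^{2j+1}\ln2,\ (r_j-\rho)\ln N+u\ln2\big\}\Big\}.$$
This is at most $\ln2$ outside the interval $(r_j/u,\,2r_j)$. These $m$ intervals are disjoint, so any $m-1$ values of $\rho$ miss one of them, say the $j$th. Taking $\lambda$ concentrated on $j$ shows that $\overline E_{m-1}(R)\le\ln(2/\pi)$.

Since $\beta_j=r_j\ln M_j$, (3) also gives $F_R(\lambda,r_j)\ge(\lambda_j(u-1)-1)\ln2$. Some $\lambda_j$ is at least $1/m$. Therefore $\underline E_m(R)\to\infty$ as $u\to\infty$. ∎

## 5 The Largest Advantage of Non-Causal Side Information

Theorem 2 shows that the advantage can be unbounded. At high rates this is possible only once the causal exponent reaches a threshold. Put
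$$E^*=\ln\frac1{1-\pi}.$$
For $0\le E<E^*$, define $\mu\in[\pi,1)$ and $b\ge0$ by
$$d(\mu\|\pi)=E,\qquad 1-\pi+\pi e^{-b}=e^{-E}.\tag{4}$$
The first equation has a solution because $E^*\le\ln(1/\pi)$. Let
$$\boxed{\ \Gamma_\pi(E)=E+\mu b=E+\mu\ln\frac{\pi}{\pi+e^{-E}-1}\ }$$
and set $\Gamma_\pi(E)=\infty$ for $E\ge E^*$.

On $[0,E^*)$ this function is continuous and increasing, and it tends to infinity at $E^*$. As $E\to0$ we have $\mu\to\pi$ and $b\sim E/\pi$, so $\Gamma_\pi(E)\sim2E$. For a fair binary state, $E^*=\ln2$, $\Gamma_{1/2}(0.1)\approx0.25$ and $\Gamma_{1/2}(0.5)\approx1.97$.

**Theorem 3** *(Exact worst-case advantage).* Fix the state distribution $p$.

(a) For every channel and rate, $E^{\rm nc}(R)\le\Gamma_\pi(\overline E_1(R))$. In particular, at every high rate,
$$E^{\rm nc}(R)\le\Gamma_\pi\big(E^{\rm c}(R)\big).$$

(b) For every $E>0$, the supremum of $E^{\rm nc}(R)$ over all finite-alphabet channels and high rates with $E^{\rm c}(R)\le E$ equals $\Gamma_\pi(E)$. The supremum of $E_2(R)$ over the same set also equals $\Gamma_\pi(E)$.

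*Proof:* [Converse] We may assume $\overline E_1(R)<E^*$. Choose $E$ with $\overline E_1(R)<E<E^*$, and then $R'<R$ with $A_1(R',[0,\infty))\le E$. Put
$$c_s(\rho)=E_{0,s}(\rho)/\rho-R'.$$
By (F2), $c$ extends to a continuous nonincreasing function on $[0,\infty]$. Our choices give
$$\phi(\rho\,c(\rho))\le E\qquad(0<\rho<\infty).\tag{5}$$
We will find one $\lambda^*$ with $F_{R'}(\lambda^*,\rho)\le E+\mu b$ for all $\rho\ge0$. Then $\overline E_\infty(R)\le\Gamma_\pi(E)$, and (a) follows by letting $E\downarrow\overline E_1(R)$.

*Step 1: the choice of $\lambda^*$.* Define the continuous function
$$\sigma(v)=\min\{\lambda\cdot v:\ D(\lambda\|p)\le E\}.$$
By (2) and the minimax theorem,
$$\sup_{t\ge0}\phi(tv)=\min\{D(\lambda\|p):\ \lambda\cdot v\le0\},$$
where an empty minimum is $\infty$. Consequently,
$$\sigma(v)>0\quad\Longrightarrow\quad\phi(tv)>E\ \text{ for some }t>0.\tag{6}$$
Since $c(t)\ge c(\infty)$ for all $t$, (5) and (6) imply $\sigma(c(\infty))\le0$. Let $\tau$ be the smallest point of $[0,\infty]$ with $\sigma(c(\tau))\le0$. Choose $\lambda^*$ with
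$$D(\lambda^*\|p)\le E,\qquad\lambda^*\cdot c(\tau)\le0.$$
For $\rho=0$ and for $\rho\ge\tau$, we get $F_{R'}(\lambda^*,\rho)\le E$.

Now fix $0<\rho<\tau$ and put $h=\rho\,(c(\rho)-c(\tau))\ge0$. Then
$$F_{R'}(\lambda^*,\rho)\le E+\lambda^*\cdot h.\tag{7}$$

*Step 2: $\phi(h)\le E$.* Take $r$ with $\rho<r<\tau$. Since $\sigma(c(r))>0$, there is $t$ with $\phi(t\,c(r))>E$. We must have $t>r$, since otherwise $\phi(t\,c(t))\ge\phi(t\,c(r))>E$, contrary to (5).

Let $\theta=\rho/t\in(0,1)$ and $h_r=\rho\,(c(\rho)-c(r))\ge0$. Then
$$\rho\,c(\rho)=\theta\,t\,c(r)+h_r\ \ge\ \theta\,t\,c(r)+(1-\theta)h_r.$$
By (5) and the monotonicity and concavity of $\phi$,
$$E\ge\theta E+(1-\theta)\phi(h_r).$$
So $\phi(h_r)\le E$. Letting $r\uparrow\tau$ gives $\phi(h)\le E$.

*Step 3: $\lambda^*\cdot h\le\mu b$.* Put
$$z_s=\frac{1-e^{-h_s}}{1-e^{-b}}\ge0.$$
By (4), the inequality $\phi(h)\le E$ says exactly that $p\cdot z\le\pi$. As every $p_s\ge\pi$, we have $z_s\le1$, that is, $h_s\le b$. Concavity of $1-e^{-x}$ on $[0,b]$ then gives $h_s\le bz_s$.

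Apply data processing to the channel that maps $s$ to $1$ with probability $z_s$ and to $0$ otherwise. This gives
$$d(\lambda^*\cdot z\,\|\,p\cdot z)\le D(\lambda^*\|p)\le E.$$
If $\lambda^*\cdot z>\mu$, then since $\mu\ge\pi\ge p\cdot z$, the left side would exceed $d(\mu\|\pi)=E$. Hence $\lambda^*\cdot z\le\mu$ and $\lambda^*\cdot h\le\mu b$. With (7), this proves (a).

[Achievability] Fix $0<E<E^*$, with $\mu,b$ as in (4), and let $j$ be a state of probability $\pi$. For a large integer $u$, put
$$N=2^{u^2},\qquad M=2^{u^4},\qquad R=\ln N+(1-\mu)u\ln2.$$
Let $W_j=\mathsf B(N,M,b)$. In every other state let the channel be noiseless with $2^uN$ letters, so that
$$f_s(\rho)=\rho\mu u\ln2\qquad(s\ne j).$$
All limits below are as $u\to\infty$.

*The causal exponent.* If $\rho\le b/\ln N$, then (3) gives $f_j(\rho)\le b$, while $f_s(\rho)\le b/u$ for $s\ne j$. By (4), $\phi(f(\rho))\le E+b/u$.

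If $\rho\ge b/\ln N$, then (3) gives
$$f_j(\rho)\le-\rho\big((1-\mu)u-1\big)\ln2.\tag{8}$$
Take $\lambda_j=\mu u/(u-1)$, with $\lambda$ proportional to $p$ on the other states. Then $\lambda\cdot f(\rho)\le0$, so $\phi(f(\rho))\le d(\lambda_j\|\pi)=E+o(1)$. Thus $\underline E_1(R)\le E+o(1)$.

*The rate is high.* Let $R'\in[R-\ln2,R]$ and $\rho\ge1$. Taking $\lambda$ concentrated on $j$ and using (8),
$$\min_\lambda F_{R'}(\lambda,\rho)\le\ln\frac1\pi-\rho\big((1-\mu)u-2\big)\ln2<0$$
for large $u$. These values of $\rho$ therefore do not affect $A_1(R',[0,\infty))$. Since $\underline E_1$ is continuous, $\overline E_1(R)=\underline E_1(R)$.

*The exponent with one genie bit.* Use $\rho_1=1$ and $\rho_2=u^{-3}$. We have $M^{-\rho_2}\to0$ and $\rho_2R\to0$. So (3) gives, uniformly in $\lambda$,
$$F_R(\lambda,\rho_1)\ge(\mu-\lambda_j)u\ln2,\qquad F_R(\lambda,\rho_2)\ge d(\lambda_j\|\pi)+\lambda_jb-o(1).$$
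If $\lambda_j\le\mu-u^{-1/2}$, the first bound is at least $\sqrt u\ln2$. Otherwise the second is at least $E+\mu b-o(1)$. Hence
$$E^{\rm c}(R)\le E+o(1),\qquad E^{\rm nc}(R)\ge E_2(R)\ge\Gamma_\pi(E)-o(1).$$
To obtain (b) for a given $E>0$, apply this construction to values increasing to $\min\{E,E^*\}$ from below, and use (a) for the upper bound. ∎

The example explains the formula. In state $j$ the transmitter has two options. The noiseless letters fail when state $j$ occupies more than a fraction $\mu$ of the block, an event of exponent $E$. The erasable letters fail when nearly all of them are erased, which by (4) also has exponent $E$. A causal transmitter cannot improve on these options by adapting. With one genie bit, it uses the erasable letters only when the noiseless ones would fail. An error then requires both the unusual state type and about $\mu n$ erasures, for a total exponent $E+\mu b$.

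The rate in this example can be made an arbitrarily large fraction of capacity. A parallel noiseless link with $T$ letters adds $\rho\ln T$ to each $E_{0,s}$ and $\ln T$ to the capacity. Increasing $R$ by $\ln T$ then leaves $F_R$ unchanged.

### 5.1 Example: Random Access

In the random access channel of [3], a switch connects the transmitter to the channel when $S=1$. When $S=0$, the output does not depend on the transmitter's input. Let $q=\Pr(S=1)\in(0,1)$, and let the receiver know the switch state. Here no restriction on the rate is needed.

**Theorem 4.** For the random access channel with the switch state known to the receiver, the optimal error probabilities satisfy
$$P_e^{\rm c}\le2\sqrt{P_e^{\rm nc}}$$
at every block length and rate. Hence $E^{\rm nc}(R)\le2E^{\rm c}(R)$ for all $R>0$. For every $q$, the factor 2 in the latter inequality is best possible.

The upper bound uses a threshold rule, in the spirit of Samuel-Cahn's proof of the prophet inequality [12].

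*Proof:* [Upper bound] Let $\epsilon(t)$ be the least error probability for the given message set with $t$ uses of $W_1$. It is nonincreasing in $t$. If $T$ is the number of slots with $S_i=1$, then $P_e^{\rm nc}=\mathbb E\,\epsilon(T)>0$.

Let $t$ be the smallest integer with $\epsilon(t)\le\sqrt{P_e^{\rm nc}}$. It exists because $\epsilon(n)\le P_e^{\rm nc}$. Markov's inequality gives
$$\Pr(T<t)=\Pr\Big(\epsilon(T)>\sqrt{P_e^{\rm nc}}\Big)\le\sqrt{P_e^{\rm nc}}.$$
A causal encoder sends an optimal code of length $t$ in the first $t$ connected slots. Its error probability is at most $\Pr(T<t)+\epsilon(t)\le2\sqrt{P_e^{\rm nc}}$.

[Tightness] Fix $0<E<\ln\frac1{1-q}$. Define $\nu\in(0,q)$ and $\beta>0$ by
$$d(\nu\|q)=E,\qquad1-q+qe^{-\beta}=e^{-E}.$$
Take $N=2^{u^2}$, $W_1=\mathsf B(N,2^{u^4},\beta)$ and $R=\nu\ln N$, and let $u\to\infty$.

Consider $f$ at any rate $R'\in[R-1,R]$. For $\rho\le\beta/\ln N$ we have $f_0\le0$ and $f_1\le\beta$, so $\phi(f)\le E$. For larger $\rho$, the choice $\lambda_1=R'/\ln(2N)$ gives $\lambda\cdot f\le0$, so $\phi(f)\le d(\lambda_1\|q)=E+o(1)$. Thus $E^{\rm c}(R)\le E+o(1)$.

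On the other hand, (3) gives
$$F_R(\lambda,1)\ge(\lambda_1-\nu)\ln N,\qquad F_R(\lambda,u^{-3})\ge d(\lambda_1\|q)+\lambda_1\beta-o(1).$$
Therefore
$$E^{\rm nc}(R)\ge\min_{0\le x\le\nu}\,[d(x\|q)+x\beta]-o(1).$$
The function in brackets is convex. By (2) its minimum over $[0,1]$ is $E$, attained at $x_0=qe^{E-\beta}>0$. So $d(x_0\|q)<E$, which forces $x_0>\nu$. The restricted minimum is therefore attained at $\nu$ and equals $E+\nu\beta$. Finally, $\nu\beta/E\to1$ as $E\to0$. ∎

## 6 Conclusion

When the receiver knows the state, future states add nothing to capacity, but they can add a great deal to reliability. At high rates the largest non-causal exponent is given exactly by $\Gamma_\pi$. It is about twice the causal exponent when that exponent is small, and it becomes unbounded at $\ln\frac1{1-\pi}$. One bit per block suffices to approach the worst case.

Two questions remain open. Our extremal channels have growing alphabets, and we have not determined the largest advantage for fixed alphabet sizes. Also, below the critical rate, Theorem 3(a) uses the causal sphere packing exponent. We do not know whether the true causal reliability function can replace it for general channels.

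## Appendix: Converse for Theorem 1

We construct unfavourable states and noise in stages. Subblocks were used by Augustin for the feedback problem [10]. Our rule for steering the stages is an exponential-weights form of Blackwell's approachability argument [13].

Assume $\overline E_k(R)<\infty$. Fix $0<R'<R$ and a finite $E'>A_k(R',[0,\infty))$. It suffices to show that the reliability function is at most $E'$.

**Stages.** Let $\ell=o(n)$ be the lookahead, and fix an integer $L$. Divide the block into $L$ stages of $n'=\lfloor n/L\rfloor-\ell$ slots, each followed by $\ell$ guard slots. Leftover slots are also guard slots. Fix the state in all guard slots to some $s_0$. There are $o(n)$ of them. All $o(n)$ terms below are uniform over codes and state sequences.

First let $k$ be finite, and regard the code as $k$ encoders, one for each genie value $a$. For each $a$ we keep a message set $\mathcal M_a$, initially the full set, and two numbers $U_a,I_a$, initially zero. Let $w$ be the smallest positive transition probability of the channels $W_s$, and put
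$$K=\ln\frac{|\mathcal X|}{\pi w}+E'+R',\qquad\eta=\frac1{K\sqrt L}.$$
Each stage proceeds as follows.

1. Set $\rho_a=e^{\eta(I_a-U_a)}$. By the choice of $E'$, there is $\lambda$ with $F_{R'}(\lambda,\rho_a)\le E'$ for all $a$.
2. Draw the states of the stage uniformly from a type class whose type is within $1/n'$ of $\lambda$ in each coordinate. Because of the guard slots, every encoder's inputs in this stage are now determined by the message.
3. Shrink $\mathcal M_a$ to a largest subset on which, for each $s$, the inputs in the stage's slots of state $s$ have a common type $P_{a,s}$. This loses a factor at most $(n'+1)^{m|\mathcal X|}$. If $s$ does not occur, choose $P_{a,s}$ arbitrarily.
4. Choose $V_{a,s}$ by (F3) for $P_{a,s}$ and $\rho_a$. Add to $U_a$ and $I_a$ the increments
$$\Delta U_a=D(\lambda\|p)+\sum_s\lambda_sD(V_{a,s}\|W_s|P_{a,s})-E',$$
$$\Delta I_a=\sum_s\lambda_sI(P_{a,s},V_{a,s})-R'.$$

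For $k=\infty$, there is one encoder and we take $\ell=0$. A single $\lambda$ then satisfies step 1 for all $\rho$. We use it in every stage, draw the whole state sequence first, and then carry out steps 3 and 4 stage by stage.

**Bounds on the totals.** Both increments have absolute value at most $K$. By steps 1 and 4,
$$\Delta U_a+\rho_a\Delta I_a\le F_{R'}(\lambda,\rho_a)-E'\le0.$$
Let $\Phi_a=e^{\eta U_a}+e^{\eta I_a}$. Since $e^x\le1+x+x^2$ for $|x|\le1$, its value after a stage is at most
$$\Big(1+\frac1L\Big)\Phi_a+\eta e^{\eta U_a}(\Delta U_a+\rho_a\Delta I_a)\le\Big(1+\frac1L\Big)\Phi_a.$$
At the end, $\Phi_a\le2e$. So for every $a$ and every outcome of the construction,
$$\frac{U_a}{L}\le\delta,\qquad\frac{I_a}{L}\le\delta,\qquad\text{where }\delta=\frac{2K}{\sqrt L}.\tag{9}$$
Take $L$ large enough that $R'+\delta<R$.

**Error probability.** Let $Q$ be the law of the constructed state sequence. Fix $s^n$ in its support, and let $a$ be the encoder actually used for $s^n$. Summing over the stages, define
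$$D_S=n'\sum D(\lambda\|p),\qquad D_Y=n'\sum\sum_s\lambda_sD(V_{a,s}\|W_s|P_{a,s}).$$
By (9), $D_S+D_Y\le n(E'+\delta)$. The standard lower bound on the probability of a type class gives
$$p^n(s^n)\ge Q(s^n)\,e^{-D_S-o(n)}.\tag{10}$$

Send a uniform message from $\mathcal M_a$ through the auxiliary product channel that uses the chosen $V_{a,s}$ in the stages and $W_{s_0}$ in the guard slots. By concavity of mutual information and (9), the mutual information between message and output is at most $n(R'+\delta)+o(n)$. Since $\ln|\mathcal M_a|\ge nR-o(n)$, Fano's inequality shows that the decoder errs with probability at least some constant $\kappa>0$, for large $n$.

For each message in $\mathcal M_a$, consider the log-likelihood ratio of the auxiliary channel to the true one. Under the auxiliary channel it is a sum of independent terms, with total mean $D_Y+o(n)$ and variance $O(n)$. By Chebyshev's inequality it exceeds its mean by more than $n^{2/3}$ with probability $o(1)$. Under the true channel, the error probability averaged over $\mathcal M_a$ is therefore at least $\frac\kappa2e^{-D_Y-o(n)}$. The set $\mathcal M_a$ contains a fraction $e^{-o(n)}$ of all messages, so
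$$\Pr(\text{error}\mid s^n)\ge e^{-D_Y-o(n)}.\tag{11}$$

Multiplying (10) by (11) and summing over $s^n$ gives $P_e\ge e^{-n(E'+\delta)-o(n)}$. Let $n\to\infty$ and then $L\to\infty$. ∎
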